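# A Short Proof of Surrogate Duality with a Reverse Quasiconvex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Suzuki's surrogate duality theorem for minimizing an upper semicontinuous quasiconvex function under real-valued convex constraints and one reverse strictly evenly quasiconvex constraint. As in the original, we assume lower semicontinuity of certain $Q$-conjugates and a closed cone constraint qualification. The proof unfolds the definition of even convexity and then separates two cones. The dual direction $v$ must be nonzero: we show that the printed formula, which admits $v=0$, is false. We also prove directly the accompanying Greenberg–Pierskalla optimality condition, under its original assumptions, at minimizers of value less than $+\infty$.

*2020 Mathematics Subject Classification.* Primary: 90C26; Secondary: 26B25, 49N15.

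*Key words and phrases.* Surrogate duality, Reverse quasiconvex constraint, Evenly convex set, Polar cone.

## 1. Introduction

We consider the minimization of a quasiconvex function $f$ over

$$A=\{x\in C\mid h(x)\ge 0\},\qquad C=\{x\in\mathbb R^n\mid \forall\, i\in I,\ g_i(x)\le 0\}.$$

The reverse constraint $h(x)\ge0$ usually makes $A$ nonconvex. For convex $h$, a classical remedy is to write its solution set as a union of halfspaces and to dualize over each halfspace separately, see [5, 8].

Suzuki [9] extended this method to strictly evenly quasiconvex $h$. The resulting duality theorem [9, Theorem 5.1] concerns upper semicontinuous quasiconvex $f$ and real-valued convex $g_i$, under a lower semicontinuity assumption and a closed cone constraint qualification. Its proof obtains the halfspaces from the $Q$-biconjugation theorem and from properties of quasiaffine functions. It then applies the surrogate duality theorem of Suzuki and Kuroiwa [10], which contains the duality argument itself, to each subproblem. We know of no other proof.

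The proof given here needs none of these results. The halfspaces are those in the definition of an evenly convex set. The multipliers come from separating the cone over a strict level set of $f$ from the polar of the cone of affine minorants of the constraints. No calculus of conjugates and no Farkas lemma is used. The same argument covers infeasible subproblems, to which the theorem of [10], as quoted in [9], does not apply.

The ingredients are classical. Separating a level set to obtain surrogate multipliers goes back to Luenberger [6], and the constraint qualification, with its duality theorem for feasible convex systems, is due to [10]. Our cone argument is a two-cone case of the method of Dubovitskii and Milyutin [2]. It replaces the set containment characterization [4] commonly used with closed cone conditions. Polars of such constraint cones also appear, for possibly inconsistent systems, in [1]. Our contribution is the short route through these ideas.

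Two statements of [9] need correction. In the linear characterization and the duality formula, the direction $v=0$ must be omitted. In the optimality condition, the optimal value must be less than $+\infty$. We give a counterexample in each case, and we add no other restriction.

Section 2 fixes notation. Section 3 decomposes the reverse constraint, and Section 4 treats the optimality condition. Section 5 proves the main theorem and does not depend on Section 4.

## 2. Preliminaries

Let $n\ge1$, let $S_{\mathbb R^n}$ be the unit sphere, and let $\overline{\mathbb R}=[-\infty,\infty]$. We use the conventions $\inf\emptyset=+\infty$, $\sup\emptyset=-\infty$, $0\cdot(\pm\infty)=0$ and $\operatorname{cone}\emptyset=\{0\}$. The polar of a cone $M$ is $M^\circ=\{y\mid \forall z\in M,\ \langle y,z\rangle\le0\}$, and the normal cone of $C$ at $x\in C$ is $N_C(x)=\{u\mid\forall y\in C,\ \langle u,y-x\rangle\le0\}$. The set $\mathbb R_+^{(I)}$ consists of the nonnegative families $(\lambda_i)_{i\in I}$ with finite support.

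For $f\colon\mathbb R^n\to\overline{\mathbb R}$, write $L(f,<,\beta)=\{x\mid f(x)<\beta\}$, and similarly for other relations. If $f$ is quasiconvex and upper semicontinuous (usc), then $L(f,<,\beta)$ is open and convex for every $\beta\in\overline{\mathbb R}$. A quasiconvex $f$ is *essentially quasiconvex* if each local minimizer with value less than $+\infty$ is a global minimizer. A set is *evenly convex* if it is an intersection of open halfspaces, and $h$ is *strictly evenly quasiconvex* if $L(h,<,\beta)$ is evenly convex for all $\beta\in\mathbb R$.

The Greenberg–Pierskalla subdifferential [3] is

$$\partial^{GP}f(x_0)=\{v\mid \forall x,\ \langle v,x\rangle\ge\langle v,x_0\rangle\Rightarrow f(x)\ge f(x_0)\}.$$

Following [9], we put

$$h_v(t)=\inf\{h(y)\mid\langle v,y\rangle\ge t\},\qquad h^Q(v,t)=-h_v(t),$$

$$\overline h_v(t)=-h_v(-t),\qquad (\overline h_v)^{-1}(0)=\sup\{b\in\mathbb R\mid \overline h_v(b)\le0\}.$$

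The Fenchel conjugate $\varphi^*$ enters only through its definition, in the form

$$(u,r)\in\operatorname{epi}\varphi^*\iff \forall x\in\mathbb R^n,\ \langle u,x\rangle-r\le\varphi(x).\tag{2.1}$$

We use three textbook facts, see [7, Sections 11, 14 and 23].

**(S)** If $W$ and $B$ are disjoint nonempty convex sets and $W$ is open, then there are $z$ and $c\in\mathbb R$ with $\langle z,\cdot\rangle>c$ on $W$ and $\langle z,\cdot\rangle\le c$ on $B$. If $B$ is a cone containing $0$, one can take $c=0$.

**(B)** If $M$ is a convex cone containing $0$, then $M^{\circ\circ}\subset\operatorname{cl}M$. (Apply (S) to $M$ and a small ball around a point outside $\operatorname{cl}M$.)

**(G)** A real-valued convex function on $\mathbb R^n$ has, at each point, an affine minorant that agrees with it at that point.

## 3. A reverse quasiconvex constraint

For $h\colon\mathbb R^n\to\overline{\mathbb R}$ and $v\in\mathbb R^n$, let

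$$D=L(h,<,0),\qquad s(v)=\sup_{y\in D}\langle v,y\rangle,\qquad H_v=\{x\mid h^Q(v,\langle v,x\rangle)\le0\}.$$

Intersecting the sets in the next theorem with $C$ gives [9, Theorem 3.2], with $v\neq0$ in the linear characterization.

**Theorem 3.1.** *Let $h$ be strictly evenly quasiconvex. Then:*

(i) $L(h,\ge,0)=\bigcup_{v\in\mathbb R^n}H_v=\bigcup_{v\in S_{\mathbb R^n}}H_v$;

(ii) $(\overline h_v)^{-1}(0)=-s(v)$ *for each $v\in\mathbb R^n$;*

(iii) *if $v\ne0$ and $h^Q(v,\langle v,\cdot\rangle)$ is lower semicontinuous (lsc), then*

$$H_v=\{x\mid\langle -v,x\rangle-(\overline h_v)^{-1}(0)\le0\}.$$

*Proof.* By definition,

$$h_v(t)\ge0\iff \forall y\in D,\ \langle v,y\rangle<t.\tag{3.1}$$

In particular, $H_v=\{x\mid\forall y\in D,\ \langle v,y\rangle<\langle v,x\rangle\}$.

(i) Clearly $H_v\cap D=\emptyset$. If $x\notin D$, then by even convexity some halfspace $\{y\mid\langle v,y\rangle<t\}$ with $\|v\|=1$ contains $D$ but not $x$. Thus $x\in H_v$.

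(ii) By (3.1), $\overline h_v(b)\le0$ means that $b<-\langle v,y\rangle$ for all $y\in D$. The supremum of such $b$ is $-s(v)$.

(iii) The set $H_v$ is closed and lies between $\{x\mid\langle v,x\rangle>s(v)\}$ and $\{x\mid\langle v,x\rangle\ge s(v)\}$. Since $v\ne0$, the latter set is the closure of the former, also when $s(v)=\pm\infty$. Hence $H_v$ equals the latter set, and (ii) finishes the proof. □

## 4. Optimality condition

The following is [9, Theorem 4.1] for $f(x_0)<+\infty$. It was derived there from an optimality criterion of [11]. One separation suffices, and no convexity of $h$ is needed.

**Theorem 4.1.** *Let $f$ be usc and essentially quasiconvex, $h\colon\mathbb R^n\to\overline{\mathbb R}$, and $C$ convex. Let $x_0$ minimize $f$ on $A=\{x\in C\mid h(x)\ge0\}$, with $\inf_{x\in C}f(x)<f(x_0)<+\infty$. Put $E_v=\{x\in C\mid\langle v,x-x_0\rangle\ge0\}$, and assume that*

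$$N_{E_v}(x_0)=N_C(x_0)+\mathbb R_+\{-v\}\quad\text{for each }v\in\mathbb R^n.\tag{4.1}$$

*Then $\partial^{GP}h(x_0)\subset\partial^{GP}f(x_0)+N_C(x_0)$.*

*Proof.* Let $v\in\partial^{GP}h(x_0)$, so that $x_0\in E_v\subset A$. The open convex set $U=L(f,<,f(x_0))$ misses $E_v$ and contains a point $z\in C$. By essential quasiconvexity, $x_0$ is not a local minimizer of $f$ in $\mathbb R^n$, so $x_0\in\operatorname{cl}U$. By (S), there is $w$ such that

$$\langle w,y\rangle<\langle w,x\rangle\qquad(y\in U,\ x\in E_v).$$

Taking $x=x_0$ gives $w\in\partial^{GP}f(x_0)$, and letting $y\to x_0$ gives $-w\in N_{E_v}(x_0)$. By (4.1), $tv=w+u$ for some $t\ge0$ and $u\in N_C(x_0)$. Since $\langle w+u,z-x_0\rangle<0$, we have $t>0$. Therefore $v=w/t+u/t\in\partial^{GP}f(x_0)+N_C(x_0)$. □

*Remark 4.2.* The condition $f(x_0)<+\infty$, not stated in [9], cannot be dropped. Let $C=[-1,1]^2$, $h(x)=x_2$ and $x_0=0$. Let $f=0$ where $x_2<x_1-1$, and $f=+\infty$ elsewhere. Then $f\equiv+\infty$ on $A$, $\inf_C f=0$, $N_C(0)=\{0\}$, and all the other assumptions hold. The vector $(0,1)$ belongs to $\partial^{GP}h(0)$. It does not belong to $\partial^{GP}f(0)$, because $f(2,0)<f(0,0)$.

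## 5. Surrogate duality

Let $P=\mathbb R_+\times\mathbb R_+^{(I)}$. For $v\in\mathbb R^n$ and $p=(\mu,\lambda)\in P$, define

$$\varphi_{v,p}(x)=\mu\bigl(\langle -v,x\rangle-(\overline h_v)^{-1}(0)\bigr)+\sum_{i\in I}\lambda_ig_i(x),\qquad K_v=\bigcup_{p\in P}\operatorname{cl}\operatorname{cone}\operatorname{epi}\varphi_{v,p}^*.$$

When the $g_i$ are real-valued and convex, each $\varphi_{v,p}$ is either real-valued and convex, identically $+\infty$, or identically $-\infty$. In all cases it is additive and positively homogeneous in $p$, and $\varphi_{v,0}=0$.

**Theorem 5.1.** *Let $I$ be an index set, $g_i\colon\mathbb R^n\to\mathbb R$ convex for each $i\in I$, $h\colon\mathbb R^n\to\overline{\mathbb R}$ strictly evenly quasiconvex, and $f\colon\mathbb R^n\to\overline{\mathbb R}$ usc and quasiconvex. Assume that, for each $v\ne0$, the function $h^Q(v,\langle v,\cdot\rangle)$ is lsc and the set $K_v$ is closed. Then*

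$$\inf_{x\in A}f(x)=\inf_{v\in\mathbb R^n\setminus\{0\}}\ \max_{p\in P}\ \inf\{f(x)\mid\varphi_{v,p}(x)\le0\}.\tag{5.1}$$

*Proof.* Let $F_v=\bigcap_{p\in P}L(\varphi_{v,p},\le,0)$. By Theorem 3.1, $F_v=C\cap H_v$ for $v\ne0$, and $A=\bigcup_{v\ne0}F_v$. So it suffices to show, whenever $K_v$ is closed, that

$$\beta:=\inf_{x\in F_v}f(x)=\max_{p\in P}\ \inf\{f(x)\mid\varphi_{v,p}(x)\le0\}.\tag{5.2}$$

Each infimum on the right is at most $\beta$. We therefore need $p$ such that $\varphi_{v,p}>0$ on the open convex set $U=L(f,<,\beta)$, which we may assume nonempty. In $\mathbb R^{n+1}$, consider

$$W=\{t(x,-1)\mid t>0,\ x\in U\},\qquad M=\bigcup_{p\in P}\operatorname{epi}\varphi_{v,p}^*\subset K_v.$$

The set $W$ is open and convex. By (2.1), $M$ is a convex cone containing $0$, since affine minorants can be added and scaled together with $p$.

If $x\in U$, then $x\notin F_v$, so some $\varphi_{v,p}$ is positive at $x$. This function has an affine minorant that is positive at $x$, by (G), or trivially if it is identically $+\infty$. By (2.1), $(x,-1)\notin M^\circ$. Hence $W\cap M^\circ=\emptyset$.

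By (S), there is $(u,r)\in M^{\circ\circ}$ that is positive on $W$, so

$$\langle u,x\rangle>r\qquad(x\in U).\tag{5.3}$$

By (B) and the closedness of $K_v$, we have $(u,r)\in\operatorname{cl}M\subset K_v$. Choose $p$ with $(u,r)\in\operatorname{cl}\operatorname{cone}\operatorname{epi}\varphi_{v,p}^*$.

If $\varphi_{v,p}(x)\le0$, then by (2.1) the closed cone $\{(u',r')\mid\langle u',x\rangle\le r'\}$ contains $\operatorname{epi}\varphi_{v,p}^*$. It therefore contains $(u,r)$, and $x\notin U$ by (5.3). Thus $\varphi_{v,p}>0$ on $U$. □

*Remark 5.2.* The proof does not require $A$ or any $F_v$ to be nonempty, whereas [9] assumes $A\neq\emptyset$.

*Remark 5.3.* In [9, Theorem 5.1], the assumptions and the outer infimum include $v=0$. The proof of (5.2) is valid for $v=0$ as well. Since $s(0)\in\{0,-\infty\}$, Theorem 3.1(ii) gives $F_0=C$. Under the assumptions of [9], the printed right-hand side is therefore always $\inf_{x\in C}f(x)$. So the printed formula holds exactly when the reverse constraint does not change the optimal value.

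For example, let $n=1$, $I=\{1\}$, $g_1=0$, $h(x)=|x|-1$ and $f(x)=x^2$. Then $h^Q(0,0)=1$, and $h^Q(v,vx)=1-\max\{vx,0\}/|v|$ for $v\ne0$. These functions are continuous in $x$. Moreover, $\varphi_{v,p}(x)=\mu(|v|-vx)$, so

$$K_v=\{a(-v,-|v|)+b(0,1)\mid a,b\ge0\}$$

is closed for every $v$. All the assumptions of [9, Theorem 5.1] hold. However, $\inf_{x\in A}f(x)=1$, while the term $v=0$ equals $0$. In the same example, the linear characterization in [9, Theorem 3.2] gives $\mathbb R$ instead of $A$. Omitting $v=0$, as in (5.1), repairs both statements.
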